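\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\bar{F}}
\newcommand{\bG}{\bar{G}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A short derivation of the workload transform for load balancing with timed replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dispatcher that receives no feedback from its servers can send each job to several of them and attach a timer to every replica.
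The main theorem of Jinan, Badita, Bodas and Parag on this policy gives the moment generating function of the equilibrium workload at a server, for exponential service times.
We prove that theorem from a single identity, which comes from two elementary integrals over one step of the workload recursion.
The proof needs no density, no level crossing theorem, and no integral or differential equation.
Separately, for independent and identically distributed service times with finite mean, and under a stability condition, we prove the conjecture of the same authors that any fixed number of stationary workloads become independent as the number of servers grows.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Most load balancing policies rely on messages from the servers.
The dispatcher may ask a few servers for their queue lengths~\cite{Mitzenmacher}, or it may replicate a job and cancel the spare copies when one of them finishes~\cite{Gardner}.
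Jinan, Badita, Bodas and Parag~\cite{JBBP} introduced a policy $\pi(d,T_1,T_2)$ that needs no such messages.
Each job has one primary replica and $d-1$ secondary replicas, and these are dropped if their waiting times exceed $T_1$ and $T_2$ respectively.

The analysis in~\cite{JBBP} rests on two theorems, which we cite by their numbers in the arXiv version.
Theorem~7 there expresses the mean response time through the workload distribution at one server, assuming a conjecture on asymptotic independence.
Theorem~9 determines that distribution for exponential service times, by giving its moment generating function (MGF).
The latter is the main theorem, and the closed form results of~\cite{JBBP} are derived from it.
Its proof takes two lemmas and three propositions, which compute three transforms, each over three workload regions.

A single server under this policy is a queue with a workload dependent arrival rate, or equivalently a queue with impatient customers, and such queues are well studied~\cite{BBH,BBBK,LK}.
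The simplest earlier route to the theorem that we know uses level crossings~\cite{BP}, as in~\cite{BBBK,LK}.
One shows that the workload has a density satisfying an integral equation, turns this into a differential equation, solves it, and transforms the solution.

We show that the theorem can be reached without finding the density.
The idea is that, for exponential service times, the work in excess of any level $b$ again jumps by exponential amounts.
It therefore satisfies its own identity of Pollaczek--Khinchine type, and this identity has the same form at every level.
Writing it at $b=0,T_2,T_1$ and subtracting gives the theorem.
The identity is an instance of rate conservation~\cite{Miyazawa}.
Transforms restricted to a workload region are used in~\cite{JBBP} itself, and transforms are also computed level by level in the heavy traffic analysis of~\cite{KMS}.
Our contribution to the main theorem is the short derivation only.

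\subsection{Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem~9]{JBBP} in Lemma~\ref{lem:level} and Theorem~\ref{thm:mgf}.
As in~\cite{JBBP}, service times are exponential and the queue is in equilibrium.
The proof covers any number of servers and replicas, and all thresholds $0\le T_2\le T_1\le\infty$.
\item For i.i.d.\ service times with finite mean, and under the stability condition~\eqref{eq:stable}, Proposition~\ref{pro:indep} shows that the equilibrium exists and that the workloads are asymptotically independent.
Existence is assumed in~\cite{JBBP}, and independence is Conjecture~1 there.
\item Theorem~\ref{thm:response} recovers the response time formula of \cite[Theorem~7]{JBBP}.
Under~\eqref{eq:stable} and a first moment condition on the workload, it shows that this formula is the true many-server limit.
\end{enumerate}
The first item uses neither of the other two.

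\subsection{Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:performance} treats losses and response times.
The main theorem is proved in Section~\ref{sec:exp}, which can be read directly after Section~\ref{sec:server}.
Section~\ref{sec:compare} compares the proof with earlier ones, and Section~\ref{sec:discussion} concludes.
The appendix proves Proposition~\ref{pro:indep}.

\section{System Model and Preliminaries}
\label{sec:model}

We use the model of~\cite{JBBP}.
There are $N$ servers, and jobs arrive in a Poisson process of rate $\Lambda\triangleq N\lambda>0$.
We write $x\wedge y$ and $x\vee y$ for minimum and maximum, $x_+\triangleq x\vee0$, and $\E[Z;B]\triangleq\E[Z\mathbf 1_B]$.
For a distribution function $F$ we put $\bF\triangleq1-F$, with $\bF(\infty)=0$.

\subsection{Service and threshold based cancellation}
Fix $1\le d\le N$ and $0\le T_2\le T_1\le\infty$, and let $\bl\triangleq\lambda d$.
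Each job sends replicas to $d$ distinct servers, chosen uniformly at random.
The first of these receives the primary replica, with threshold $T_1$.
The others receive secondary replicas, with threshold $T_2$.
The service times of all replicas are i.i.d., with distribution $G$ and mean $1/\mu\in(0,\infty)$.
Arrival times, server choices and service times are mutually independent.

Servers work at unit speed in order of arrival.
A replica is \emph{admitted} if the workload it finds is at most its threshold.
Otherwise it is discarded and adds no work.

\subsection{Server}
\label{sec:server}
A given server receives the primary replica of a job with probability $1/N$, and a secondary replica with probability $(d-1)/N$.
At workload $w$, it therefore admits a replica of the job with probability $a(w)/\Lambda$, where
\begin{equation}
\label{eq:a}
a(w)\triangleq\lambda\ind{w\le T_1}+(\bl-\lambda)\ind{w\le T_2}.
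\end{equation}
Thus $a$ equals $\bl$ on $[0,T_2]$, $\lambda$ on $(T_2,T_1]$, and $0$ above $T_1$.

Let $W$ and $V$ be the workloads at this server just before and just after a job arrives in the system.
Let $W'$ be its workload just before the next job arrives.
Then
\begin{equation}
\label{eq:lindley}
V=W+\xi X,\qquad W'=(V-S)_+ .
\end{equation}
Here $\xi\in\{0,1\}$ indicates admission, and $\Prob(\xi=1\mid W)=a(W)/\Lambda$.
The service time $X$ has distribution $G$, the interarrival time $S$ is exponential with rate $\Lambda$, and $(W,\xi)$, $X$, $S$ are independent.

\begin{definition}
\label{def:eq}
A distribution $F$ on $[0,\infty)$ is an \emph{equilibrium workload distribution} if $W\sim F$ implies $W'\sim F$.
Its MGF is $\Phi_W(\theta)\triangleq\E[e^{-\theta W}]$.
\end{definition}

\subsection{Performance metrics}
Number the servers chosen by a job from $1$ to $d$, with the primary first.
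Let $W_j$ be the workload found by replica $j$, and let $X_j$ be its service time.

\begin{definition}
Put $R_j\triangleq W_j+X_j$ if replica $j$ is admitted, and $R_j\triangleq\infty$ otherwise.
The response time is $R\triangleq\min_jR_j$.
The \emph{loss probability} is $P_L\triangleq\Prob(R=\infty)$, and the \emph{conditional mean response time} is $\tau\triangleq\E[R\mid R<\infty]$.
\end{definition}

\subsection{Asymptotic independence}
Replicas with an infinite threshold reach a server at rate $a_\infty\triangleq\lim_{w\to\infty}a(w)$.
The stability condition is
\begin{equation}
\label{eq:stable}
a_\infty<\mu.
\end{equation}
It always holds if $T_1<\infty$.
It reads $\lambda<\mu$ if $T_2<T_1=\infty$, and $\bl<\mu$ if both thresholds are infinite.

\begin{proposition}
\label{pro:indep}
Fix $\lambda,d,T_1,T_2$ and $G$, and assume~\eqref{eq:stable}.
\begin{enumerate}
\item[(i)] For each $N\ge d$, the vector of workloads has a unique stationary law.
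From any initial state, the vector at time $t$ and the vector seen by the $m$th job converge to this law in total variation, as $t,m\to\infty$.
All its marginals equal a distribution $F$ that does not depend on $N$.
This $F$ is the only equilibrium workload distribution, and $F(0)>0$.
\item[(ii)] For each fixed $n$, the stationary law of any $n$ workloads converges in total variation to the product law $F^{\otimes n}$ as $N\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See~\ref{app:indep}.
\end{proof}

\section{Performance Analysis}
\label{sec:performance}

Service times are general in this section.
For $W\sim F$, let $k(x,T)\triangleq\E[\bG(x-W);W\le T]$, where $\bG=1$ on $(-\infty,0)$.
Part~(i) below is Lemma~6 and Theorem~7 of~\cite{JBBP}.
Its proof is their argument, shortened by giving discarded replicas an infinite response time.

\begin{theorem}
\label{thm:response}
Assume~\eqref{eq:stable}, and let $F$ be the equilibrium workload distribution.
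\begin{enumerate}
\item[(i)] If $W_1,\dots,W_d$ are independent with distribution $F$, then $P_L=\bF(T_1)\bF(T_2)^{d-1}$ and
\[
\tau=\frac1{1-P_L}\int_0^\infty\Big[\big(\bF(T_1)+k(x,T_1)\big)\big(\bF(T_2)+k(x,T_2)\big)^{d-1}-P_L\Big]\,dx .
\]
\item[(ii)] The loss probability of the stationary $N$ server system converges to this $P_L$ as $N\to\infty$.
If $\E[W;W\le T_1]<\infty$, its conditional mean response time converges to this $\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
A replica with threshold $T$ has $\Prob(R_j=\infty)=\bF(T)$ and $\Prob(R_j>x)=\bF(T)+k(x,T)$.
Under independence, $\Prob(R=\infty)$ and $\Prob(R>x)$ are the products of these quantities over $j$.
Integrating $\Prob(x<R<\infty)=\Prob(R>x)-P_L$ and dividing by $1-P_L\ge F(0)>0$ gives~(i).

In the $N$ server system, $\Prob(R=\infty)$ and $\Prob(x<R<\infty)$ converge to the values just computed, by Proposition~\ref{pro:indep}.
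For every $N$ we have $\Prob(x<R<\infty)\le\sum_j\Prob(x<R_j<\infty)\le d\,k(x,T_1)$.
Since $\int_0^\infty k(x,T_1)\,dx=\E[W+1/\mu;W\le T_1]$, dominated convergence gives~(ii).
\end{proof}

The moment condition in~(ii) holds whenever $T_1<\infty$.
By Corollary~\ref{cor:density} below, it also holds for exponential service times.

\section{Workload distribution under exponential service times}
\label{sec:exp}

Throughout this section, service times are exponential with rate $\mu$, and $W$ has an equilibrium workload distribution $F$.
For $b\in[0,\infty)$, define
\[
u(b)\triangleq\E\big[a(W)e^{-\mu(b-W)};W\le b\big].
\]
The proof of the theorem uses only two facts about this quantity: it does not involve $\theta$, and $u(0)=\bl F(0)$.

\begin{lemma}
\label{lem:level}
For every $b\in[0,\infty)$ and $\theta>0$,
\begin{equation}
\label{eq:level}
\E\big[(\theta+\mu-a(W))\,e^{-\theta W};W>b\big]=u(b)e^{-\theta b}.
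\end{equation}
\end{lemma}
\begin{proof}
Let $h(x)\triangleq e^{-\theta x}\ind{x>b}$.
We integrate $h$ over the rise from $W$ to $V$ in~\eqref{eq:lindley}, and over the fall from $V$ to $W'$.
Given $W$, the rise passes a point $x>W$ with probability $a(W)e^{-\mu(x-W)}/\Lambda$.
Hence
\[
\Lambda\,\E\int_W^Vh(x)\,dx
=\E\Big[a(W)\int_{W\vee b}^\infty e^{-\mu(x-W)}e^{-\theta x}\,dx\Big]
=\frac{\E[a(W)h(W)]+u(b)e^{-\theta b}}{\theta+\mu}.
\]
For the fall we may replace $W'$ by $V-S$, because $h$ vanishes on $(-\infty,0]$.
Since $\Lambda\Prob(S>s)$ is the density of $S$,
\[
\Lambda\,\E\int_{W'}^Vh(x)\,dx
=\E\int_0^\infty\Lambda\Prob(S>s)\,h(V-s)\,ds
=\E h(V-S)=\E h(W')=\E h(W).
\]
The two left sides are equal, since the bounded variables $\int_0^Wh$ and $\int_0^{W'}h$ have the same distribution.
Equating the right sides gives~\eqref{eq:level}.
\end{proof}

\begin{theorem}[{\cite[Theorem~9]{JBBP}}]
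\label{thm:mgf}
Consider the $N$ server system under $\pi(d,T_1,T_2)$, with Poisson arrivals of rate $N\lambda$ and i.i.d.\ exponential service times of rate $\mu$.
For $\theta>0$, the equilibrium workload at any server satisfies
\begin{equation}
\label{eq:mgf}
\begin{split}
\Phi_W(\theta)={}&F(0)\Big(1+\frac{\bl}{\theta+\mu-\bl}\Big)
+\big((\mu-\lambda)\bF(T_2)+\lambda\bF(T_1)\big)
\Big[\frac{e^{-\theta T_2}}{\theta+\mu-\lambda}-\frac{e^{-\theta T_2}}{\theta+\mu-\bl}\Big]\\
&-\mu\bF(T_1)\Big[\frac{e^{-\theta T_1}}{\theta+\mu-\lambda}-\frac{e^{-\theta T_1}}{\theta+\mu}\Big],
\end{split}
\end{equation}
where
\begin{equation}
\label{eq:F0}
F(0)=1-\frac{\bl}{\mu}+\frac{\bl-\lambda}{\mu}\bF(T_2)+\frac{\lambda}{\mu}\bF(T_1).
\end{equation}
A term containing $e^{-\theta T_i}$ is omitted if $T_i=\infty$.
At a zero of a denominator, the right side of~\eqref{eq:mgf} is read as its limit.
\end{theorem}
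\begin{proof}
Read both sides of~\eqref{eq:level} as zero for $b=\infty$, and put $u(\infty)\triangleq0$.
If $a$ equals a constant $r$ on $(b,c]$, subtracting~\eqref{eq:level} at $c$ from~\eqref{eq:level} at $b$ gives
\begin{equation}
\label{eq:band}
(\theta+\mu-r)\,\E[e^{-\theta W};b<W\le c]=u(b)e^{-\theta b}-u(c)e^{-\theta c}.
\end{equation}
By continuity of $\Phi_W$, we may assume that no denominator in~\eqref{eq:mgf} vanishes.
Adding the contributions of $\{0\}$, $(0,T_2]$, $(T_2,T_1]$ and $(T_1,\infty)$, we get
\begin{equation}
\label{eq:sum}
\Phi_W(\theta)=F(0)+\frac{\bl F(0)-u(T_2)e^{-\theta T_2}}{\theta+\mu-\bl}
+\frac{u(T_2)e^{-\theta T_2}-u(T_1)e^{-\theta T_1}}{\theta+\mu-\lambda}
+\frac{u(T_1)e^{-\theta T_1}}{\theta+\mu}.
\end{equation}
Letting $\theta\downarrow0$ in~\eqref{eq:level} gives $u(b)=\E[\mu-a(W);W>b]$.
In particular
\[
u(T_1)=\mu\bF(T_1),\qquad u(T_2)=(\mu-\lambda)\bF(T_2)+\lambda\bF(T_1),
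\]
so~\eqref{eq:sum} is~\eqref{eq:mgf}.
At $b=0$, where $u(0)=a(0)F(0)$, the same relation reads $\mu\bF(0)=\E a(W)=\lambda F(T_1)+(\bl-\lambda)F(T_2)$, which is~\eqref{eq:F0}.
\end{proof}

\begin{remark}
The statement in~\cite{JBBP} describes $\Phi_W$ in terms of the waiting time of admitted jobs.
In Definition~8 and in the proof there, as here, $W$ is the workload found on arrival, with no conditioning on admission.
\end{remark}

This completes the proof of the main theorem.
The classical density (see~\cite{BBH,BBBK,LK}), and with it the value of every constant in~\eqref{eq:mgf}, is a by-product.

\begin{corollary}
\label{cor:density}
In the setting of Theorem~\ref{thm:mgf}, let $A(x)\triangleq\int_0^xa(w)\,dw=\lambda(x\wedge T_1)+(\bl-\lambda)(x\wedge T_2)$.
Then, for $w\ge0$,
\[
F(w)=F(0)\Big(1+\bl\int_0^we^{A(x)-\mu x}\,dx\Big),\qquad
\frac1{F(0)}=1+\bl\int_0^\infty e^{A(x)-\mu x}\,dx .
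\]
\end{corollary}
\begin{proof}
For $c<\infty$, both sides of~\eqref{eq:band} are entire functions of $\theta$, so the identity holds for all $\theta$.
Taking $\theta=r-\mu$ gives $u(c)=u(b)e^{(r-\mu)(c-b)}$.
Applying this on successive intervals from $0$ gives $u(x)=\bl F(0)e^{A(x)-\mu x}$ for all $x\ge0$.
The right side of~\eqref{eq:band} is therefore $(\theta+\mu-r)\int_b^ce^{-\theta x}u(x)\,dx$.
By uniqueness of Laplace transforms, $F$ has density $u$ on each such interval, and hence on $(0,\infty)$.
Normalization gives $F(0)$.
\end{proof}

\begin{remark}
The last integral in the corollary is finite exactly when~\eqref{eq:stable} holds, so no equilibrium exists otherwise.
The corollary also shows that $\Phi_W$ is analytic on $\operatorname{Re}\theta>a_\infty-\mu$ and infinite for real $\theta\le a_\infty-\mu$.
By analytic continuation, \eqref{eq:mgf} thus holds wherever the MGF converges absolutely.
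\end{remark}

\section{Comparison with earlier proofs}
\label{sec:compare}

The proof in \cite[Appendix~D]{JBBP} also starts from~\eqref{eq:lindley}.
It expands $\E e^{-\theta W'}$, and its restrictions to $W'>T_1$ and $W'>T_2$, according to the region containing $W$.
This brings in values of the unknown transforms at $N\lambda$ and at $-\mu$, which must then be eliminated.
Lemma~\ref{lem:level} applies stationarity to the \emph{integral} of the restricted exponential.
The rate $N\lambda$ then cancels at once, and one computation serves every level and every region.

The level crossing route~\cite{BP,BBBK,LK} reaches Theorem~\ref{thm:mgf} in four steps.
\begin{enumerate}
\item The level crossing theorem gives the time-stationary workload a density $f$, equal to the rate of crossings.
The PASTA property~\cite{Wolff} identifies this distribution with the one seen by arrivals.
\item The resulting Volterra equation, $f(x)=\bl F(0)e^{-\mu x}+\int_0^xa(y)e^{-\mu(x-y)}f(y)\,dy$, is reduced to $f'=(a-\mu)f$ and solved across the thresholds.
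\item The solution is integrated against $e^{-\theta x}$ over each region.
\item The constants are rewritten in terms of $\bF(T_1)$ and $\bF(T_2)$.
\end{enumerate}
Our proof rests on the same balance between rises and falls.
Indeed, $u(b)$ is the rate of upcrossings of $b$, and~\eqref{eq:level} is the transform of the Volterra equation over $(b,\infty)$.
The saving is that this transformed form can be proved directly and leaves nothing to solve.
The two integrals in Lemma~\ref{lem:level} replace both theorems in the first step.
The second step disappears, the third becomes a subtraction, and the fourth is the same identity at $\theta=0$.
The only outside facts used to prove Theorem~\ref{thm:mgf} are Fubini's theorem and bounded convergence.

\section{Discussion \& Future work}
\label{sec:discussion}

Lemma~\ref{lem:level} does not use the form~\eqref{eq:a} of the admission rate.
If the $d$ replicas carry $d$ different thresholds, \eqref{eq:band} holds unchanged and~\eqref{eq:sum} has one fraction for each region.
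Exponential service times are essential to the argument, since they make the overshoot above $b$ independent of the point where the jump started.
It would be useful to have an equally short treatment of phase type service times, and to find the sharp rate of convergence in Proposition~\ref{pro:indep}(ii).

\appendix
\section{Proof of Proposition~\ref{pro:indep}}
\label{app:indep}

Independence over a finite time horizon is obtained in~\cite{JBBP}, following~\cite{BLP}.
The obstacle to stationarity noted there is that the workload is not monotone in its initial state.
We avoid monotonicity by using Borovkov's renovating events, in the way Moyal~\cite{Moyal} uses them for a queue with impatient customers.
The point is that each workload is a function of the input to that server alone.

Extend the arrivals to all of $\R$.
The input to one server is a Poisson process of rate $\bl$, marked by thresholds and service times, and its law does not depend on $N$.
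Let $T$ be the largest finite threshold, or $0$ if both are infinite.
For the server in question, let $X_s$ be the service time of a replica arriving at time $s$.
Let $Y(s,t]$ be the total service time of the replicas with infinite threshold that arrive in $(s,t]$.
Call a time $t$ \emph{clear} if
\[
T+X_s+Y(s,t]\le t-s\qquad\text{for every arrival time }s\le t\text{ at this server}.
\]

\medskip\noindent
\textbf{Step 1: Clear times exist.}
By the strong law of large numbers, $Y(s,0]/|s|\to a_\infty/\mu<1$ and $X_s/|s|\to0$ as $s\to-\infty$ along arrival times.
Hence $M\triangleq\sup_{s\le0}(T+X_s+Y(s,0]+s)$ is almost surely finite.
Choose an integer $m\ge1$ with $\Prob(M\le m)>0$.
If $M\le m$ and no replica arrives in $(0,m]$, then $m$ is clear.
These two events are independent, so $m$ is clear with positive probability.
The input is ergodic under the unit shift.
Thus, almost surely, the clear integers are unbounded in both directions.

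\medskip\noindent
\textbf{Step 2: The server is empty at clear times.}
Start the server at time $t_0$ with workload $w$, and suppose that its workload is positive at a clear time $t>t_0$.
Suppose also that some replica admitted in $(t_0,t]$ finds workload at most $T$, and let $s$ be the last such arrival time.
Every replica admitted in $(s,t]$ finds workload above $T$, so it has an infinite threshold and finds the server busy.
The server therefore never empties in $(s,t]$.
Its workload at $t$ is then at most $T+X_s+Y(s,t]-(t-s)\le0$, a contradiction.

So every replica admitted in $(t_0,t]$ finds workload above $T$.
This is impossible if $w=0$, because the first one finds the server empty.
For general $w$, the same reasoning bounds the workload at $t$ by $w+Y(t_0,t]-(t-t_0)$, which tends to $-\infty$ almost surely.
Thus a server started empty is empty at all later clear times, and a server started in any state is empty at all sufficiently late clear times.

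\medskip\noindent
\textbf{Step 3: Proof of (i).}
Define $W_i(t)$ by starting server $i$ empty at any of its clear times before $t$.
By Step~2 the choice does not matter.
So $W_i(t)$ is a fixed function of the past input to server $i$, viewed from time $t$.
The vector $(W_i(t))_{i\le N}$ is therefore stationary, and its marginal $F$ does not depend on $i$ or $N$.
Also $F(0)\ge\Prob(0\text{ is clear})>0$.
By Step~2, the system started in any state agrees with this one after an almost surely finite time.
This gives uniqueness and convergence in total variation.

Now add one job at time $0$.
This leaves the earlier input unchanged, and makes the interarrival times and job marks a two-sided i.i.d.\ sequence.
The workload vectors seen by successive jobs then form a stationary sequence, with the law just constructed.
In particular $F$ satisfies Definition~\ref{def:eq}.
The same eventual agreement gives convergence for the vectors seen by jobs, and shows that $F$ is the only equilibrium workload distribution.

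\medskip\noindent
\textbf{Step 4: Proof of (ii).}
Fix $n$ servers, and let $N\ge\max\{n,d,2\}$.
Call a job \emph{shared} if it sends replicas to at least two of these servers.
At each of them, the replicas of shared jobs form a marked Poisson stream of rate at most $\bl(n-1)(d-1)/(N-1)$.
By Poisson splitting, the $n$ streams of remaining replicas are independent of each other and of the shared jobs.
Replace each of the $n$ shared streams by a fresh copy, independent of everything else.
The $n$ modified inputs are independent, and each has its original law.
The workloads $\widetilde W_i(0)$ built from them as in Step~3 therefore have joint law $F^{\otimes n}$.

Let $\varepsilon(t)$ be the probability that a server has no clear integer in $[-t,0]$.
It does not depend on $N$, and it tends to $0$ as $t\to\infty$ by Step~1.
If there is such an integer, Step~2 shows that the stationary workload at time $0$ equals that of the server started empty at $-t$.
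The latter depends only on the input in $[-t,0]$.
Hence $W_i(0)=\widetilde W_i(0)$ whenever the original and the modified input to server $i$ both have a clear integer, and no shared replica, in $[-t,0]$.
A union bound gives
\[
\Prob\big(W_i(0)\ne\widetilde W_i(0)\text{ for one of the $n$ servers}\big)
\le2n\,\varepsilon(t)+\frac{2n(n-1)(d-1)\bl\,t}{N-1}.
\]
Letting $N\to\infty$ and then $t\to\infty$ proves~(ii). \qed

\end{document}
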